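# Anytime Bandit Algorithms for Games with Many Players and Arbitrary Strategy Sets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Can a large population of decision-makers reach an equilibrium when each of them sees only its own costs and has far more strategies than it could ever try? For small strategy sets, bandit theory answers the question. The algorithm Exp3 [1] works against an adaptive adversary, so a player may treat all the others as one adversary. With $K$ strategies, its expected regret per trial falls below $\delta$ after $O(K\log K/\delta^2)$ trials, however many players there are. Algorithms with small internal regret lead in the same way to correlated equilibrium [3, 10, 14]. With bandit feedback, all of them need $\Omega(K)$ trials.

For a single decision-maker, Kleinberg [16] removed the dependence on $K$ by changing the benchmark. The strategy set carries a probability measure $\mu$, and an *anytime bandit algorithm* must come within $\delta$ of all strategies outside a set of measure $\varepsilon$. Running Exp3 on a sample from $\mu$ achieves this in $\mathrm{poly}(1/\varepsilon,1/\delta)$ trials for arbitrary bounded costs. The guarantee holds only against an oblivious adversary, and necessarily so: an adaptive adversary can charge the maximum cost for every strategy that has already been tried. Since other players are adaptive, the usual route from regret to equilibrium is closed.

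We show that equilibrium can nevertheless be reached quickly. Say that play is in *$(\varepsilon,\delta)$-correlated equilibrium* if no player could save more than $\delta$ per trial by replacing each strategy it used with a mixed strategy of density at most $1/\varepsilon$. In particular, every player then meets Kleinberg's benchmark. Writing $\gamma=\varepsilon\delta$, Corollary 4.1 states the following.

*In every $N$-player game with costs in $[0,1]$ and arbitrary standard Borel strategy spaces, if all players start together and follow our algorithm, then with probability at least $1-\beta$ their play is an $(\varepsilon,\delta)$-correlated equilibrium after*
$$O\left(\gamma^{-12}\log(2/\gamma)\,\log^2(2N/\beta)\right)$$
*trials.*

The players send no messages. Each one needs only samples from its own measure and observations of its own, possibly noisy, costs. The game may even be changed in every trial by an oblivious adversary, provided that the players then share a public random seed. The displayed bound uses parameters tuned to $N,\gamma,\beta$. An anytime version knows none of these, and has exponent $2+\alpha$ on the logarithm for any fixed $\alpha>0$, at the price of a larger polynomial in $1/\gamma$.

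For the *average* player our bound does not depend on $N$ at all. In view of Exp3, one might expect the same for the expected regret of each individual player. Theorem 5.1 shows that this is impossible.

*Whatever algorithms $N$ players use on the strategy set $[0,1]$, even with a public seed, they need $\Omega(\log N/\log\log N)$ trials before every player meets Kleinberg's benchmark in expectation, with $\varepsilon=\delta=1/20$, in every fixed game with noisy costs.*

For small constant accuracy, the optimal convergence time is therefore $(\log N)^{\Theta(1)}$.

Both results come from a form of overfitting. A player learns on a small sample of its strategies, and everyone who learns at the same time acquires a little information about that sample. When there are many players these traces add up, and the game can use them to penalize exactly the sampled strategies.

Our algorithm sorts the players into levels. Each level learns only in trials during which all other levels ignore their feedback. A counting argument shows that only a small fraction of the samples in a level can be spoiled. A player whose sample is spoiled detects this with a second sample and moves up a level. The lower bound turns the same effect against arbitrary algorithms. A crowd of learners can serve as a memory cell, and from such cells a memoryless game can assemble an adaptive adversary.

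The closest earlier work is that of Daskalakis, Golowich, Haghtalab and Shetty [8]. They define *smooth Nash equilibria* using the same bounded-density deviations, and find them by sampling strategies. Their centralized algorithm makes a number of queries that is independent of $K$ but exponential in $N$, and they observe that this is unavoidable for their Nash notion. Our equilibrium is its correlated analogue. For ordinary correlated equilibrium, Goldberg and Roth [11] use a number of queries logarithmic in $N$ but growing with $K$. The swap regret reductions of [7, 18] need only $(\log K)^{\tilde O(1/\delta)}$ trials, but this bound requires full information. Quantile and smooth benchmarks for one learner appear in [6, 20]. Hanneke and Wang [12] treat adaptive adversaries on infinite strategy sets under a structural condition on a known class of costs. To our knowledge, no earlier bound on the number of trials in general games is both independent of $K$ and subpolynomial in $N$.

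Several of our tools are borrowed. Exploration at random times within blocks is used in [2]. The inner learning rule is a smoothed form of potential-based regret matching [5, 14]. The counting argument is sample compression [17], as used in adaptive data analysis [9]. Claim 5.1 is a version of the fingerprinting lemma [4, 19], and fingerprinting was used against adaptive data analysis in [13]. The new elements are the system of levels, the compression of a whole level at once, and the construction of memory out of learners. We do not close the gap between $\log N/\log\log N$ and $\log^2N$, and we have not optimized the exponent of $\gamma$.

Section 2 gives the definitions and Section 3 relates them. Section 4 constructs the algorithms, and Section 5 proves the lower bound.

## 2 Definitions

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. The symbol $\operatorname{avg}_a$ denotes the uniform average over an index $a$.

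### 2.1 Basic definitions for repeated games

**Definition 2.1. (Game, oblivious sequence of games)** *Each player $i\in[N]$ has a standard Borel space $\mathcal S_i$ of strategies, with a probability measure $\mu_i$. A* game *consists of measurable functions $C_i:\mathcal S_1\times\dots\times\mathcal S_N\times\Omega\to[0,1]$, where $\Omega$ is a probability space of moves of nature. The mean cost of a profile $x$ is $c_i(x)=\mathbf E_\omega C_i(x,\omega)$. An* oblivious sequence *is a sequence of games $C^1,C^2,\dots$ chosen before play begins. If they are all equal we speak of a* fixed game.

**Definition 2.2. (Algorithm, play)** *In trial $t$, the algorithm of player $i$ chooses $x_i^t\in\mathcal S_i$ as a measurable function of a private seed, a public seed, and the costs that $i$ has observed. Nature then draws $\omega_t$, and player $i$ observes only $C_i^t(x^t,\omega_t)$. The seeds and the moves of nature are independent.*

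**Definition 2.3. (Regret)** *For $y\in\mathcal S_i$ let*
$$d_i^t(y)=c_i^t(x^t)-c_i^t(y,x_{-i}^t),\qquad \rho_i(y,T)=\frac1T\sum_{t=1}^T d_i^t(y).$$

The expectation of $\rho_i(y,T)$ is the normalized regret of [16].

### 2.2 Definitions for anytime convergence

**Definition 2.4. ($(\varepsilon,\delta)$-correlated equilibrium)** *Let $\varepsilon,\delta\in(0,1]$. The first $T$ trials form an* $(\varepsilon,\delta)$-correlated equilibrium *if, for every player $i$ and every choice of probability measures $\nu_x\le\mu_i/\varepsilon$, one for each strategy $x$ that $i$ has played,*
$$\frac1T\sum_{t=1}^T\int d_i^t(y)\,\nu_{x_i^t}(dy)\le\delta.$$

In a fixed game this is a property of the empirical distribution of profiles. If each $\mu_i$ is uniform on $K$ strategies and $\varepsilon=1/K$, it is the usual notion of $\delta$-correlated equilibrium.

The next quantity controls all values of $\varepsilon$ at once. It is a weighted form of the sum of positive pairwise regrets in [10].

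**Definition 2.5. (Gain)** *The* gain *of player $i$ on a finite set $I$ of trials is*
$$\Gamma_i(I)=\sum_{x}\int\Big(\sum_{t\in I:\,x_i^t=x}d_i^t(y)\Big)_+\mu_i(dy),$$
*where $x$ ranges over the strategies played. The* normalized gain *is $\overline\Gamma_i(T)=\Gamma_i([T])/T$.*

## 3 Relations between the definitions

**Theorem 3.1.**

1. *The gain is subadditive over disjoint sets of trials, and $\Gamma_i(I)\le|I|$. Changing the profiles in $n$ trials changes it by at most $2n$.*
2. *If $\overline\Gamma_i(T)\le\varepsilon\delta$ for every $i$, the first $T$ trials form an $(\varepsilon,\delta)$-correlated equilibrium.*
3. *In an $(\varepsilon,\delta)$-correlated equilibrium, $\mu_i\{y:\rho_i(y,T)>\delta\}<\varepsilon$ for every $i$.*

*Proof.* The function $z\mapsto z_+$ is subadditive and 1-Lipschitz, and $|d_i^t|\le1$. Hence the gain is subadditive, and inserting or deleting one trial changes it by at most 1. This gives (1).

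For (2), group the trials in Definition 2.4 by the value of $x_i^t$ and use $\int\phi\,d\nu_x\le\varepsilon^{-1}\int\phi_+\,d\mu_i$.

If the set in (3) had measure at least $\varepsilon$, taking every $\nu_x$ to be $\mu_i$ conditioned on that set would violate Definition 2.4. ∎

## 4 Construction of anytime algorithms for games

**Definition 4.1. ($\mathsf{LEVELS}(m,D)$)** *For integers $m\ge2$ and $D\ge1$, put*
$$R=m^3,\quad P=\lceil m^5\ln m\rceil,\quad L=mP,\quad B=m(D+1)L,\quad T^*=DRB,$$
*and let $\psi(w)=m^2\ln(1+e^{w/m^2})$. The algorithm runs for $D$* epochs*, each made of $R$* blocks *of $B$ trials.*

*Each block contains $D$* listening windows*, numbered $0,\dots,D-1$, and one* audit window*. These are disjoint sets of $L$ trials, the same for all players. The other $(1-1/m)B$ trials are* ordinary*. In a fixed game the windows are placed in any agreed way. For an oblivious sequence, the placement is shuffled in each block by an independent uniform permutation taken from the public seed.*

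*Each player $i$ has a* level *$\ell_i$, initially 0. In each epoch it acts as follows, using fresh private randomness for every draw.*

1. *Draw a* pool *$x_1,\dots,x_P$ and an* audit pool *$y_1,\dots,y_P$ independently from $\mu_i$. Set $W(a,b)=0$ for $a,b\in[P]$.*

2. *At the start of block $r$, put $q(a,b)=\psi'(W(a,b))+1/m$. Let $p^r$ be the stationary distribution of the Markov chain on $[P]$ with these rates:*
$$\sum_a p^r(a)q(a,b)=p^r(b)\sum_a q(b,a)\quad\text{for all }b.\tag{4.1}$$
*Put $u^r=Pp^r$. Let $\sigma^r$ be the mixed strategy which, with probability $1-1/m$, draws an index $a\sim p^r$ and plays $x_a$, and otherwise plays a fresh sample from $\mu_i$. Draw one* representative *$z^r\sim\sigma^r$.*

3. *Play the trials of block $r$ as follows.*
   - *In an ordinary trial, draw from $\sigma^r$ and ignore the feedback.*
   - *In each trial of listening window $\ell_i$, draw from $\sigma^r$. Let $\hat f^r(a)$ be the total cost observed in the trials of this window in which index $a$ was drawn, divided by $(m-1)u^r(a)$.*
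   - *In every other listening window, play $z^r$ throughout and ignore the feedback.*
   - *In each trial of the audit window, draw from $\sigma^r$, but replace a fresh sample by $y_b$ with $b$ uniform in $[P]$. Let $\hat h^r(b)$ be the total cost observed in the trials in which audit index $b$ was drawn.*

4. *At the end of block $r$, add $u^r(a)(\hat f^r(a)-\hat f^r(b))$ to each $W(a,b)$.*

5. *At the end of the epoch, increase $\ell_i$ by one with probability*
$$\hat H_i=\min\Big\{1,\ \frac1R\operatorname{avg}_{a,b}\Big(\sum_{r=1}^R u^r(a)\big(\hat f^r(a)-\hat h^r(b)\big)\Big)_+\Big\}.$$

A player's level during epoch $e$ is at most $e-1$, so its listening window always exists. The main computation is the solution of one $P\times P$ linear system per block.

**Theorem 4.1.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that all $N$ players run $\mathsf{LEVELS}(m,D)$, either in a fixed game or, with a public seed, in an oblivious sequence of games. Let $\beta\in(0,1)$ and $\Lambda=\ln(2N/\beta)$. Then with probability at least $1-\beta$,*
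$$\Gamma_i([t])\le C_0T^*\left(\frac1m+\frac\Lambda D\right)\qquad\text{for all }i\in[N]\text{ and }t\le T^*.$$
*Moreover, $\mathbf E\operatorname{avg}_i\Gamma_i([t])\le T^*(C_0/m+1/D)$ for all $t\le T^*$. The term $1/D$ may be omitted when $t=T^*$.*

*Proof.* We first study one epoch, conditioned on everything that precedes it, so the levels are fixed. All implied constants are absolute. We drop the subscript $i$ when only one player is involved.

Since $0<\psi'<1$, all rates lie in $[1/m,1+1/m]$. So does the left side of (4.1), and therefore
$$\frac1{m+1}\le u^r(a)\le m+1,\qquad \operatorname{avg}_a u^r(a)=1,\qquad \operatorname{avg}_a u^r(a)^2\le m+1.\tag{4.2}$$

Let $\mathcal F_r$ be generated by all pools, all audit pools, and all random draws in blocks $1,\dots,r$. Each $\sigma_k^r$ is determined by $\mathcal F_{r-1}$. Let $\bar c_i^r$ be the average of $c_i^t$ over block $r$, and define three functions of $y\in\mathcal S_i$:

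- $f^r(y)$ is the mean of $\bar c_i^r(y,\cdot)$ when the other players draw independently from their $\sigma_k^r$;
- $h^r(y)$ is the same mean when they draw as in the audit window;
- $g^r(y)=\bar c_i^r(y,z_{-i}^r)$.

Given $\mathcal F_{r-1}$, consider a single trial of $i$'s listening window. Every other player $k$ plays either a new draw from $\sigma_k^r$ or its representative, which also has law $\sigma_k^r$. These choices are independent of each other, of $i$'s choice, and of the position of the trial. That position is uniform in the block, or else irrelevant because the game is fixed.

Index $a$ is drawn $(m-1)u^r(a)$ times in expectation during the listening window. Audit index $b$ is drawn once in expectation during the audit window. Hence
$$\mathbf E[\hat f^r(a)\mid\mathcal F_{r-1}]=f^r(x_a),\quad \mathbf E[\hat h^r(b)\mid\mathcal F_{r-1}]=h^r(y_b),\quad \mathbf E[g^r(y)\mid\mathcal F_{r-1}]=f^r(y).\tag{4.3}$$
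Each estimator lies between 0 and $n/\mathbf En$ for a conditionally binomial variable $n$ with $\mathbf En\ge1/3$. Its conditional second moment is therefore at most $1+1/\mathbf En\le4$.

For an array $v=(v^r(a))$ and a sequence $w=(w^r)$, put
$$F(v,w)=\frac1R\operatorname{avg}_a\Big(\sum_{r=1}^R u^r(a)\big(v^r(a)-w^r\big)\Big)_+.$$
Write $f_*$ for the array $(f^r(x_a))$, write $f(y)$ for the sequence $(f^r(y))$, and use similar notation for $g,h,\hat f,\hat h$. Define
$$H_i=\int F(f_*,f(y))\,\mu_i(dy),$$
and let $A_i$ be the gain of player $i$ on this epoch divided by $RB$. Both lie in $[0,1]$.

**Claim 4.1.** *Suppose that $v^r(a)$ and $w^r$ are $\mathcal F_r$-measurable and that, given $\mathcal F_{r-1}$, they have means $\bar v^r(a),\bar w^r$ and second moments at most 4. Then $\mathbf E|F(v,w)-F(\bar v,\bar w)|\le5/m$.*

*Proof.* The variables $\xi^r(a)=v^r(a)-\bar v^r(a)-w^r+\bar w^r$ are martingale differences with conditional variance at most 16. The difference in question is at most $R^{-1}\operatorname{avg}_a|\sum_r u^r(a)\xi^r(a)|$. By Cauchy–Schwarz, orthogonality and (4.2), its expectation is at most $4\sqrt{(m+1)/R}\le5/m$. ∎

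The next claim says that $H_i$ controls the true gain and that the audit measures it.

**Claim 4.2.** *For every player, $\mathbf E(A_i-H_i)_+=O(1/m)$ and $\mathbf E|\hat H_i-H_i|=O(1/m)$.*

*Proof.* For the first bound, form a virtual play by replacing the profile in every window trial with an independent draw from $\prod_k\sigma_k^r$. We include these draws in $\mathcal F_r$. By Theorem 3.1, the replacement changes $A_i$ by at most $2/m$. The virtual trials in which $i$ plays a fresh sample contribute at most $1/m$ in expectation.

Let $V(a,y)$ be the sum of $d_i^t(y)$ over the virtual trials in which $i$ draws index $a$. By subadditivity, the remaining gain is at most $\sum_a\int V(a,y)_+\,\mu_i(dy)$. Given $\mathcal F_{r-1}$, the virtual profiles of block $r$ are independent. Thus the contribution of this block to $V(a,y)$ has variance at most $Bp^r(a)$ and mean
$$(1-1/m)\,B\,p^r(a)\big(f^r(x_a)-f^r(y)\big).$$
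Let $\bar V(a,y)$ be the sum of these means over $r$. Then
$$\sum_a\bar V(a,y)_+\le RB\,F(f_*,f(y)),\qquad \sum_a\mathbf E|V(a,y)-\bar V(a,y)|\le\sqrt{PRB},$$
the second by Cauchy–Schwarz. Integrating over $y$ gives $\mathbf E(A_i-H_i)_+\le3/m+\sqrt{P/(RB)}\le4/m$.

For the second bound we may ignore the truncation in $\hat H_i$, since $H_i\le1$. We pass through the four quantities
$$\operatorname{avg}_bF(\hat f,\hat h(b)),\qquad \operatorname{avg}_bF(f_*,h(y_b)),\qquad \operatorname{avg}_bF(f_*,f(y_b)),\qquad H_i.$$
The first two are within $5/m$ in $L^1$ by Claim 4.1.

Feedback from audit windows is not used before the epoch ends. Hence the audit pools are independent of the pools and of all the $p_k^r$. Condition on the latter. The third quantity is then an average of $P$ independent variables in $[0,1]$ with mean $H_i$, so it is within $P^{-1/2}$ of $H_i$ in $L^1$.

The middle two quantities differ by at most $\operatorname{avg}_{b,r}|h^r(y_b)-f^r(y_b)|$. Fix $b$ and $r$, and condition also on $y_b$. Let $\phi((v_k)_{k\ne i})\in[0,1]$ be the value that $f^r(y_b)$ takes when the fresh sample of each player $k$ is replaced by $v_k$. The mean of $\phi$ under $\prod_{k\ne i}\mu_k$ is $f^r(y_b)$. Following Hoeffding [15], write
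$$h^r(y_b)=\operatorname{avg}_{(b_k)_{k\ne i}}\ \frac1P\sum_{s=1}^P\phi\big((y_{k,b_k+s})_{k\ne i}\big),$$
where $y_{k,1},\dots,y_{k,P}$ is the audit pool of $k$ and indices are taken modulo $P$. Each inner sum has $P$ independent terms with mean $f^r(y_b)$. So $\mathbf E|h^r(y_b)-f^r(y_b)|\le P^{-1/2}\le1/m$, whatever the value of $N$. ∎

Every player does well against its own pool.

**Claim 4.3.** $\mathbf E\operatorname{avg}_bF(\hat f,\hat f(b))\le4/m$.

*Proof.* Let $\Psi=\operatorname{avg}_{a,b}\psi(W(a,b))$, and let $e(a,b)=u^r(a)(\hat f^r(a)-\hat f^r(b))$ be the increment of $W$ in block $r$. Equation (4.1) gives $\operatorname{avg}_{a,b}q(a,b)e(a,b)=0$. Since $\psi''\le1/(4m^2)$, the increase of $\Psi$ in this block is at most
$$-\frac1m\operatorname{avg}_{a,b}e(a,b)+\frac1{8m^2}\operatorname{avg}_{a,b}e(a,b)^2.$$
The estimators are nonnegative, so $\mathbf E[e(a,b)^2\mid\mathcal F_{r-1}]\le8u^r(a)^2$. By (4.2) and (4.3), the expected increase is at most $1/m+(m+1)/m^2\le3/m$.

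Initially $\Psi=m^2\ln2$, so finally $\mathbf E\Psi\le4m^2=4R/m$. The claim follows from $\psi(w)\ge w_+$. ∎

The central step passes from the pool to $\mu_i$. We cannot do this for an individual player, because the others may have adapted to its pool. We can do it on average within every level, however small that level is.

**Claim 4.4.** *If $G$ is the set of players at some level, then $\sum_{i\in G}\mathbf EH_i=O(|G|/m)$.*

*Proof.* For $\eta=(\eta_0,\dots,\eta_R)\in[0,1]^{R+1}$, let
$$\phi_{i,\eta}(y)=\Big(\eta_0-\sum_{r=1}^R\eta_r\,\bar c_i^r(y,z_{-i}^r)\Big)_+\in[0,1],$$
and put
$$\Delta_i=\sup_\eta\Big(\int\phi_{i,\eta}\,d\mu_i-\operatorname{avg}_b\phi_{i,\eta}(x_{i,b})\Big).$$

The function $y\mapsto F(f_*,g(y))$ is a convex combination of functions $\phi_{i,\eta}$. Indeed, let $U(a)=\sum_ru^r(a)$. Index $a$ then contributes weight $U(a)/(PR)$, with $\eta_r=u^r(a)/U(a)$ for $r\ge1$ and $\eta_0=\sum_{r\ge1}\eta_rf^r(x_a)$. Therefore
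$$\int F(f_*,g(y))\,\mu_i(dy)\le\operatorname{avg}_bF(f_*,g(x_b))+\Delta_i.$$
By Claim 4.1, the left side is within $5/m$ of $H_i$ in $L^1$. Two more applications, through $F(f_*,f(x_b))$, show that $F(f_*,g(x_b))$ is within $10/m$ of $F(\hat f,\hat f(b))$ in $L^1$. Claim 4.3 now gives
$$\mathbf EH_i\le19/m+\mathbf E\Delta_i.\tag{4.4}$$

To bound the last term, give each $k\in G$ one spare sample from $\mu_k$ for each block. It is used as $z_k^r$ when the representative is to be a fresh sample. Let $\Xi$ consist of these spare samples, the public seed, the moves of nature, and the private seeds of all players outside $G$. The pools of $G$ are independent of $\Xi$, and we condition on $\Xi$.

*All representatives are now functions of the representatives of $G$.* To see this, note that during the epoch a player outside $G$ reacts only to feedback from its own listening window. In that window every member of $G$ plays its representative. By induction on $r$, the representatives of $G$ in blocks before $r$ therefore determine $\sigma_k^r$ and $z_k^r$ for every $k\notin G$. The same simulation is well defined when arbitrary strategies are substituted for the representatives of $G$.

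A *description* consists of the following data:

- for each $k\in G$ and $r\in[R]$, an index in $\{0,1,\dots,P\}$, which names an entry of $k$'s pool or, if it is 0, the spare sample;
- for each $k\in G$, a vector $\eta^k\in\{0,1/P,\dots,1\}^{R+1}$.

There are $M=(P+1)^{(2R+1)|G|}$ descriptions. Given a description $\kappa$, run the simulation with the named strategies as the representatives of $G$. Let $\phi_i^\kappa$ be the resulting function $\phi_{i,\eta^i}$, and put
$$X_\kappa=\sum_{i\in G}\ \sum_{b\text{ not named for }i}\Big(\int\phi_i^\kappa\,d\mu_i-\phi_i^\kappa(x_{i,b})\Big).$$

For fixed $\kappa$, the functions $\phi_i^\kappa$ depend on the pools of $G$ only through the named entries. Given those entries, $X_\kappa$ is a sum of at most $P|G|$ independent variables of mean zero, each confined to an interval of length 1. Hoeffding's lemma gives $\mathbf Ee^{sX_\kappa}\le e^{s^2P|G|/8}$. By Jensen's inequality,
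$$\mathbf E\max_\kappa X_\kappa\le\inf_{s>0}\Big(\frac{\ln M}s+\frac{sP|G|}8\Big)=\sqrt{\frac{P|G|\ln M}2}.$$

Some choice of indices names the actual representatives, and it names at most $R$ entries of each pool. Rounding $\eta$ to the nearest grid point changes $\phi_{i,\eta}$ by at most $(R+1)/(2P)$. Hence
$$\sum_{i\in G}\Delta_i\le\frac1P\max_\kappa X_\kappa+\frac{(2R+1)|G|}P,$$
and so
$$\sum_{i\in G}\mathbf E\Delta_i\le|G|\left(\sqrt{\frac{(2R+1)\ln(P+1)}{2P}}+\frac{2R+1}P\right)=O(|G|/m).$$
Together with (4.4), this proves the claim. ∎

We return to Theorem 4.1. Let $J_i\in\{0,1\}$ be the increase in $i$'s level at the end of the epoch. By Claims 4.2 and 4.4 there is an absolute constant $C$ such that, given any earlier history,
$$\sum_{i\in G}\mathbf EJ_i\le\frac{C|G|}m\ \text{ for every level }G,\qquad \mathbf E(A_i-\hat H_i)_+\le\frac Cm\ \text{ for every }i.\tag{4.5}$$

The potential $\sum_i2^{\ell_i}$ starts at $N$. By the first part of (4.5), each epoch multiplies its expectation by at most $1+C/m$. Markov's inequality shows that, with probability at least $1-\beta/2$, all final levels satisfy
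$$\ell_i\le\frac{\Lambda+CD/m}{\ln2}.\tag{4.6}$$

Next we show that a large gain forces a high level. Given the play of an epoch, $\mathbf Ee^{-J_i}=1-(1-1/e)\hat H_i\le e^{-\hat H_i/2}$. So, given any earlier history,
$$\mathbf Ee^{A_i/2-J_i}\le\mathbf Ee^{(A_i-\hat H_i)_+/2}\le1+\mathbf E(A_i-\hat H_i)_+\le1+C/m.$$
Let $A_{i,e}$ be the value of $A_i$ in epoch $e$. Multiply over the epochs and apply Markov's inequality for each player. With probability at least $1-\beta/2$, every $i$ satisfies
$$\sum_{e=1}^DA_{i,e}\le2(\ell_i+\Lambda+CD/m),\tag{4.7}$$
where $\ell_i$ is again the final level.

By Theorem 3.1, $\Gamma_i([t])\le(T^*/D)(1+\sum_eA_{i,e})$, where the 1 accounts for an unfinished epoch. Combining this with (4.6), (4.7) and $\Lambda\ge\ln2$ proves the first assertion. The second follows because Claims 4.2 and 4.4, summed over the levels, give $\mathbf E\operatorname{avg}_iA_{i,e}=O(1/m)$ in every epoch. ∎

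Both corollaries below assume the setting of Theorem 4.1: all players run the algorithm, and they have a public seed unless the game is fixed. We write $\gamma=\varepsilon\delta$ and $\Lambda=\ln(2N/\beta)$.

**Corollary 4.1.** *For suitable $m$ and $D$, the play of $\mathsf{LEVELS}(m,D)$ lasts $O(\Lambda^2\gamma^{-12}\log(2/\gamma))$ trials and is an $(\varepsilon,\delta)$-correlated equilibrium with probability at least $1-\beta$. With the same $m$ and $D=1$, it lasts $O(\gamma^{-10}\log(2/\gamma))$ trials and satisfies $\mathbf E\operatorname{avg}_i\overline\Gamma_i(T^*)\le\gamma$ for every $N$.*

*Proof.* We have $T^*=D(D+1)m^5P$. Take $m=\lceil2C_0/\gamma\rceil$ and, for the first statement, $D=\lceil2C_0\Lambda/\gamma\rceil$. Then apply Theorems 4.1 and 3.1. ∎

**Corollary 4.2.** *For every $\alpha\in(0,1]$ there are a constant $C_\alpha$ and one algorithm, independent of $N,\varepsilon,\delta,\beta,T$, with the following guarantee. For every*
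$$T\ge C_\alpha\left((\Lambda/\gamma)^{2+\alpha}+\gamma^{-33/\alpha}\right),$$
*the first $T$ trials form an $(\varepsilon,\delta)$-correlated equilibrium with probability at least $1-\beta$. For every $T\ge C_\alpha\gamma^{-33/\alpha}$, we have $\mathbf E\operatorname{avg}_i\overline\Gamma_i(T)\le\gamma$.*

*Proof.* Let $a=\alpha/11$. Implied constants in this proof may depend on $\alpha$. In phase $k=1,2,\dots$, run a new copy of $\mathsf{LEVELS}(\lceil2^{ak}\rceil,2^k)$. This phase has length $T_k=\Theta(k2^{(2+10a)k})$, so a trial $T$ in phase $k$ satisfies $T=\Theta(T_k)$.

Apply Theorem 4.1 to each phase $j\le k$ with failure probability $\beta2^{j-k-1}$. With probability at least $1-\beta$, every player has
$$\overline\Gamma_i(T)\le\frac{C_0}T\sum_{j\le k}T_j\Big(2^{-aj}+(\Lambda+k-j+1)2^{-j}\Big)=O\big(2^{-ak}+\Lambda2^{-k}\big).$$
Similarly, $\mathbf E\operatorname{avg}_i\overline\Gamma_i(T)=O(2^{-ak})$. Finally, $2^k=\Omega(T^{1/(2+\alpha)})$ and $(2+\alpha)/a\le33/\alpha$, so both bounds are at most $\gamma$ in the stated ranges. ∎

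## 5 Non-existence of algorithms with convergence time independent of $N$

The average player converges in a time independent of $N$. We now show that the dependence on $N$ for individual players is real. It is present even for the expected regret of one player relative to fixed strategies.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $T\ge2$ and $N\ge T^{CT}$. Give each of $N$ players the strategy set $[0,1]$ with Lebesgue measure $\mu$. Let them run arbitrary algorithms $\mathsf{ALG}_1,\dots,\mathsf{ALG}_N$, which may depend on $N$ and $T$ and may use a public seed. Then there are a fixed game with noisy $\{0,1\}$-valued costs and a player $i$ such that*
$$\mu\{y:\mathbf E\rho_i(y,T)>1/20\}>1/20.$$

*Proof.* Divide $[0,1]$ into $K=10^4T$ equal intervals. All costs will depend on a strategy only through its interval, so we identify the strategy set with $[K]$. Let $\mathsf{ALG}$ be the algorithm that privately chooses a uniform index $i\in[N]$ and runs $\mathsf{ALG}_i$. We first build a random game in which every player runs $\mathsf{ALG}$, and return to the original players at the end.

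**An adversary with partial memory.** Let $M$ be a set of pairs $(s,t)$ with $1\le s<t\le T$. In the one-player experiment $\mathsf{ADV}(M)$, each strategy $x$ receives an independent uniform value $\theta(x)\in[0,1]$, and $\mathsf{ALG}$ plays $x_1,\dots,x_T$. In trial $t$, the strategies $x_s$ with $(s,t)\in M$ are *blocked*. Let $o_t$ be the indicator that $x_t$ is not blocked. The observed cost $Y_t$ is 1 if $o_t=0$, and is otherwise a fresh Bernoulli variable with mean $\theta(x_t)$.

For a fixed value of the public seed, define
$$a_{s,t}(M)=\mathbf E\big[o_so_t\mathbf 1\{x_s=x_t\}(Y_s-\theta(x_s))\big].$$
Note that $a_{s,t}(M)=0$ whenever $(s,t)\in M$.

**Claim 5.1.** *For every value of the public seed, $\mathbf EY_t\ge\frac12+\frac12\sum_{s<t}a_{s,t}(M)$.*

*Proof.* Condition on the private seed and on $Y_1,\dots,Y_{t-1}$. These determine $x_1,\dots,x_t$ and $o_1,\dots,o_t$. Suppose that $x_t$ was played unblocked $n$ times before trial $t$, and cost 1 on $k$ of these occasions. The posterior mean of $\theta(x_t)$ is $\hat\theta=(k+1)/(n+2)$. Hence the conditional mean of $\sum_{s<t}o_s\mathbf 1\{x_s=x_t\}(Y_s-\theta(x_s))$ is $k-n\hat\theta=2\hat\theta-1$. The conditional mean of $Y_t$ is
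$$1-o_t+o_t\hat\theta\ge\tfrac12+\tfrac12o_t(2\hat\theta-1).$$
Taking expectations proves the claim. ∎

Draw independent thresholds $\lambda_j$, for $0\le j<50T$, uniformly from $[1/(200T),1/(100T)]$. Put $M_0=\emptyset$ and
$$M_{j+1}=M_j\cup\{(s,t):|a_{s,t}(M_j)|>\lambda_j\}.$$
These sets depend on the public seed and on the thresholds.

Call $(j,t)$ *active* if $|a_{s,t}(M_j)|>\lambda_j$ for some $s<t$. The corresponding pair $(s,t)$ lies in $M_{j+1}\setminus M_j$. So at most $T^2/2$ of the $50T^2$ pairs $(j,t)$ are active. If $(j,t)$ is not active, Claim 5.1 gives $\mathbf EY_t\ge0.495$ in $\mathsf{ADV}(M_j)$. Thus, for an independent uniform $k\in\{0,\dots,50T-1\}$, the expected average cost in $\mathsf{ADV}(M_k)$ is at least $0.99\cdot0.495>0.49$.

Let $c^t(x)$ be the mean cost of $x$ in trial $t$, which is 1 if $x$ is blocked and $\theta(x)$ otherwise. Consider
$$Z=\frac1{KT}\sum_{x:\,\theta(x)\le1/2}\ \sum_{t=1}^T\big(c^t(x_t)-c^t(x)\big)\in[-1,1].$$
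The fraction of strategies with $\theta(x)\le1/2$ is within $1/(2\sqrt K)\le0.005$ of $1/2$ in $L^1$. Also $\mathbf E[\theta(x)\mathbf 1\{\theta(x)\le1/2\}]=1/8$, and at most $T$ strategies are blocked in any trial. So in $\mathsf{ADV}(M_k)$,
$$\mathbf EZ\ge0.245-0.005-0.125-0.0001>0.11.\tag{5.1}$$

**A game that simulates the adversary.** Put $\zeta=10^{-7}T^{-4}$, $Q=500T^2$ and $n=\zeta^{-3}$. A move of nature consists of a uniform *tag* in $[Q]$ and, independently, one uniform number $v\in[0,1]$ for each player.

We define *units* recursively. A unit of rank $k$ consists of a player called its *leader*, together with one *cell* for each triple $(j,\tau,x)$ with $0\le j<k$, $\tau\in[Q]$ and $x\in[K]$. This cell consists of $n$ units of rank $j$. All of these units are disjoint, so a unit of rank $k$ has $(1+QKn)^k$ players, and every player leads exactly one unit.

Each leader has two tables $\theta,w:[K]\to[0,1]$. All table entries are independent and uniform, and they are part of the description of the game. In each trial, a unit has a blocked set, an output and an input, defined as follows.

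- Cell $(j,\tau,x)$ *fires* if the average output of its $n$ units exceeds $\lambda_j$ in absolute value. Strategy $x$ is *blocked* for the leader if some cell $(j,\tau,x)$ fires.
- Suppose that the leader plays $x$. The unit's *output* is 0 if $x$ is blocked, and is $\mathbf 1\{w(x)\le\theta(x)\}-\theta(x)$ otherwise.
- The *input* of each unit in cell $(j,\tau,x)$ is on exactly when the tag is $\tau$ and the leader plays $x$.
- The leader's cost for playing $x$ is 1 if $x$ is blocked. Otherwise it is $\mathbf 1\{w(x)\le\theta(x)\}$ if its own unit's input is on, and $\mathbf 1\{v\le\theta(x)\}$ if that input is off.

The game is one unit, of uniformly random rank $k<50T$, whose input is always off. Costs depend only on the current profile and the current move of nature. So this is a fixed game once $k$, the thresholds and the tables have been drawn. A leader's blocked set does not depend on its own current strategy or on the current move of nature.

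Call the thresholds *separated* if $\big||a_{s,t}(M_j)|-\lambda_j\big|>\zeta$ for all $j<50T$ and $s<t\le T$. The set $M_j$ does not depend on $\lambda_j$, so separation fails with probability at most $50T\cdot(T^2/2)\cdot400T\zeta=0.001$. The first $T$ tags fail to be distinct with probability at most $T^2/(2Q)=0.001$. Condition on the public seed, on separated thresholds, and on a sequence of distinct tags.

The behavior of a unit is now determined by its input sequence and by its *internal randomness*, meaning the tables, private seeds and numbers $v$ of its players. For $s\in[T]\cup\{\infty\}$, let *schedule $s$* be the input sequence that is on in trial $s$ only.

Call a cell $(j,\tau,x)$ *sound* if the following holds for every schedule $s$ and every $t\le T$: when all its units receive schedule $s$, the cell fires in trial $t$ exactly when $s<t$ and $|a_{s,t}(M_j)|>\lambda_j$. Soundness depends only on the internal randomness of the units in the cell.

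**Claim 5.2.** *In a unit of rank $k<50T$, all cells are sound with probability at least $1-\zeta/4$. Given this event, and under any schedule, the leader's table $\theta$, plays, blocked sets and costs are distributed as in $\mathsf{ADV}(M_k)$. Given the same event, the mean output in trial $t$ under schedule $s$ is $a_{s,t}(M_k)$ if $s<t$, and 0 otherwise.*

*Proof.* Suppose that all cells are sound. Because the tags are distinct, the input sequence that a cell actually receives is one of the schedules, whatever the leader does. So $x$ is blocked in trial $t$ exactly when $x=x_s$ for some $s<t$ such that $|a_{s,t}(M_j)|>\lambda_j$ for some $j<k$. This is the blocking rule of $\mathsf{ADV}(M_k)$.

Soundness is independent of the leader's own tables, seed and numbers $v$. Under schedule $s$, the leader's costs consult the table $w$ at most once, at the entry $w(x_s)$, which then acts as a fresh uniform number. This proves the second assertion.

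If $s<t$, $o_s=1$ and $x_t=x_s$, the output in trial $t$ equals $o_t(Y_s-\theta(x_s))$. In every other case the entry $w(x_t)$ has not affected the leader's history. It is then conditionally uniform, and the output has conditional mean zero. This proves the third assertion.

We prove the first by induction on $k$. It is trivial for $k=0$. Consider a cell of units of rank $j<k$, and fix a schedule $s$ and a trial $t$. The $n$ outputs are independent and lie in $[-1,1]$. By induction and the third assertion, their common mean is within $\zeta/2$ of the target value, which is $a_{s,t}(M_j)$ if $s<t$ and 0 otherwise.

By Hoeffding's inequality, their average is within $\zeta$ of the target except with probability $2e^{-n\zeta^2/8}$. When it is within $\zeta$, the cell behaves correctly, because the thresholds are separated and $\zeta<\lambda_j$. A union bound over cells, schedules and trials gives failure probability at most
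$$50T\cdot QK\cdot2T(T+1)\,e^{-1/(8\zeta)}\le\zeta^{-2}e^{-1/(8\zeta)}\le\zeta/4.\qquad∎$$

We can now finish the proof of Theorem 5.1. Define $Z$ for the top leader by the same formula as before. By Claim 5.2, it can be coupled with the variable in (5.1) so that the two agree except with probability $0.003$.

The game has $N'\le(1+QKn)^{50T}=T^{O(T)}$ roles. Choose $C$ so that $N\ge T^{CT}$ implies $N\ge500N'^2$. The indices chosen by the $N'$ copies of $\mathsf{ALG}$ are then distinct except with probability $0.001$. At that further cost in the coupling, we may fill the roles by a uniformly random injection into the original $N$ players. The unused players have cost 0 and affect nobody.

In the resulting random game, $\mathbf EZ>0.11-2\cdot0.004>1/10$. Fix values of the rank, thresholds, tables and injection for which the conditional expectation of $Z$ exceeds $1/10$. These are independent of the seeds and of nature. Let $i$ be the top leader. Then
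$$\int\big(\mathbf E\rho_i(y,T)\big)_+\,\mu(dy)>1/10.$$
The integrand is at most 1, so it exceeds $1/20$ on a set of measure greater than $1/20$. ∎

**Corollary 5.1.** *Fix $\varepsilon,\delta,\beta\in(0,1/40]$. Let $\tau(N)$ be the least $T\ge2$ for which there are algorithms for $N$ players on $[0,1]$, with Lebesgue measure, whose first $T$ trials form an $(\varepsilon,\delta)$-correlated equilibrium with probability at least $1-\beta$ in every fixed game. With or without a public seed, as $N\to\infty$,*
$$\Omega\left(\frac{\log N}{\log\log N}\right)\le\tau(N)\le O(\log^2N).$$

*Proof.* The upper bound is Corollary 4.1. Suppose that $N\ge T^{CT}$, and let $\nu$ be Lebesgue measure conditioned on the set in Theorem 5.1. Then $\nu\le\mu/\varepsilon$ and $\mathbf E\int\rho_i(y,T)\,\nu(dy)>1/20$. The equilibrium guarantee would bound this expectation by $\delta+\beta\le1/20$. Hence $N<\tau(N)^{C\tau(N)}$, which gives the lower bound. ∎
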